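# Modular rewriting of recursive aggregates in answer set programming: tight bounds on size and on disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer set programming systems handle recursive aggregates by rewriting them into simpler constructs. Polynomial, faithful, and modular rewritings are known for sums and related functions, and for aggregates in disjunctive normal form. This paper determines how far such rewritings can go. Every aggregate given by a co-nondeterministic Boolean circuit is rewritten into an aggregate-free disjunctive program of size linear in the circuit. Matching lower bounds hold for all rewritings that preserve stable models one-to-one and leave the rest of the program unchanged. For aggregates that hold when all their arguments are true, the optimal size equals co-nondeterministic circuit size up to a constant factor, so polynomial-size rewritings exist exactly for coNP/poly. A more general circuit measure gives the optimal size for every aggregate. The least number of binary disjunctive rules is also determined exactly, and the two optima cannot always be attained together.

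## 1 Introduction

In answer set programming (ASP), a problem is described by logic rules whose stable models are its solutions (Gelfond and Lifschitz 1991). Aggregates let a rule test a property of many atoms at once. They are recursive when these atoms depend in turn on the outcome of the test. This paper interprets recursive aggregates by the F-stable model semantics (Faber et al. 2011; Ferraris 2011).

Solvers accept few kinds of aggregates, so the others have to be compiled away. The main theorem of Alviano, Faber, and Gebser (2015) does this for sums, using monotone sums and disjunction. It yields a polynomial, faithful, and modular translation of SUM, AVG, MIN, MAX, COUNT, EVEN, and ODD, which is quadratic for the last two. Arbitrary aggregates and external atoms were treated by Alviano and Faber (2014) and by Redl (2019). Both start from a disjunctive normal form, which is exponential already for parity.

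These results do not tell which aggregates have a compact modular translation. Suppose that atoms represent the edges of a graph, and consider the monotone aggregates "the graph is not 3-colorable", "the graph is Hamiltonian", and "the (bipartite) graph has a perfect matching". It will turn out that the first has a polynomial translation, and that the second has none unless NP ⊆ coNP/poly. The third has one, but every translation of it without disjunction is superpolynomial.

The paper extends the theorem of Alviano et al. (2015) and proves that the extension is optimal.

1. Any aggregate given by a co-nondeterministic circuit, or by a more general pair of circuits called a *description*, has a faithful and modular rewriting of linear size (Theorem 1). In particular, the seven functions above have aggregate-free rewritings of linear size when weights are written with a common bit width. If they are rewritten together, they need at most one disjunctive rule per recursive atom, rather than one per atom and aggregate.
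2. The least size of a modular translation equals the least size of a description, up to a constant factor. For aggregates satisfied when all arguments are true, this is the co-nondeterministic circuit size (Theorem 2).
3. The least number of binary disjunctive rules is $\lceil\log_2\chi\rceil$, for a covering number $\chi$ that equals 1 exactly for convex aggregates. Its maximum over $n\ge2$ atoms is $\lceil\log_2(\binom{n}{\lfloor n/2\rfloor}+1)\rceil$. That number is achieved in polynomial time for aggregates given by ordinary circuits (Theorem 3).
4. Minimizing disjunction can force a superpolynomial increase in size (Theorem 4).

All lower bounds concern translations into programs with at most monotone sums that preserve stable models one-to-one and leave the other rules unchanged. Alviano et al. (2015) establish faithfulness and modularity in this same sense.

Aggregates are mapped to circuits in Section 3.1 and eliminated in Section 3.2. Section 3.3 takes dependencies into account, and Section 3.4 states the results. Proofs are given in Appendix A.

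## 2 Background

Let $\mathcal V$ be a set of atoms containing $\bot$. A *propositional literal* is an atom preceded by zero or more negations $\sim$. An *aggregate* is an expression $f[l_1,\dots,l_n]$, where $f:\{0,1\}^n\to\{0,1\}$ and the arguments $l_i$ are propositional literals. For instance, $\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]\odot b$, with integers $w_i,b$ and ${\odot}\in\{<,\le,\ge,>,=,\ne\}$, has $f(x)=1$ iff $\sum_i w_ix_i\odot b$. The other usual functions, including the product TIMES, are obtained in the same way.

A *rule* $r$ has the form

$$p_1\vee\dots\vee p_m\leftarrow\beta_1\wedge\dots\wedge\beta_k, \tag{1}$$

where $m\ge1$, the $p_i$ are atoms, and the $\beta_j$ are propositional literals or aggregates. Put $H(r)=\{p_1,\dots,p_m\}\setminus\{\bot\}$ and $B(r)=\{\beta_1,\dots,\beta_k\}$. The rule is *disjunctive* if $|H(r)|\ge2$, and *binary* if $|H(r)|=2$. A *program* $\Pi$ is a finite set of rules. Its atoms other than $\bot$ form $At(\Pi)$, and its aggregates form $Ag(\Pi)$.

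An *interpretation* is a set of atoms not containing $\bot$. For interpretations $J\subseteq I$, define:

- $(J,I)\models p$ if $p\in J$;
- $(J,I)\models{\sim}l$ if $(I,I)\not\models l$;
- for $A=f[l_1,\dots,l_n]$, the vector $v_A(J,I)$ has $i$-th bit 1 iff $(J,I)\models l_i$, and $(J,I)\models A$ if $f(v_A(I,I))=f(v_A(J,I))=1$.

A body is satisfied if all its members are, and $I\models\beta$ abbreviates $(I,I)\models\beta$. Note that $v_A(J,I)\le v_A(I,I)$ coordinatewise, and that $(J,I)\models\beta$ implies $I\models\beta$.

The set $J$ *satisfies the reduct* of $\Pi$ with respect to $I$, written $J\models F(I,\Pi)$, if $H(r)\cap J\ne\emptyset$ for all $r\in\Pi$ with $(J,I)\models B(r)$. The set $I$ is a *model* of $\Pi$ if $I\models F(I,\Pi)$. It is a *stable model* if, in addition, no $J\subset I$ satisfies $F(I,\Pi)$. This is the semantics of Alviano et al. (2015), stated for arbitrary $f$.

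The stable models of $\Pi$ form $SM(\Pi)$. Write $\Pi\equiv_V\Pi'$ if $SM(\Pi)$ and $SM(\Pi')$ have the same cardinality and the same set of intersections with $V$.

**Example 1.** Let $\Pi_1=\{p\leftarrow\mathrm{EVEN}[p,q],\ p\leftarrow q,\ q\leftarrow p\}$, a variant of a program of Alviano and Faber (2014). Its only stable model is $\{p,q\}$. In the reduct, the last two rules exclude the singletons, and the first rule excludes $\emptyset$. ∎

## 3 Compilation

A program is *lparse-like* if all its aggregates have the form $\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]\ge b$ with non-negative numbers. A pair $(J,I)$ satisfies such a sum iff the weights of the literals it satisfies add up to at least $b$. For fixed $I$, satisfaction of an lparse-like body is therefore monotone in $J$. The size $\|\Pi\|$ of an lparse-like program is its number of atom occurrences plus the bit lengths of its numbers.

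### 3.1 Mapping to circuits

A *circuit* is an acyclic network of $\wedge$-gates, $\vee$-gates, and threshold gates $\sum_i w_ia_i\ge b$ with non-negative integers. Its inputs are variables and negated variables, and its output is a gate. Gates without inputs provide constants. A circuit is *plain* if it has no threshold gates. Its size counts variables, gates, wires, and the bits of its numbers. Negations inside a circuit will be used freely, since adding the dual of each gate removes them at the cost of a constant factor.

A *co-nondeterministic circuit* for $f$ is a circuit $U(x,y)$ such that $f(x)=1$ iff $U(x,y)=1$ for all $y$. It is *ordinary* if $y$ is empty.

**Example 2.** Given clauses $\gamma_1,\dots,\gamma_n$ over variables $y$, let $f(x)=1$ iff $\{\gamma_i\mid x_i=1\}$ is unsatisfiable. Then $\bigvee_i(x_i\wedge\neg\gamma_i(y))$ is a co-nondeterministic circuit for $f$ of linear size. ∎

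An aggregate is evaluated first on a candidate model and then, if true, on subsets of it. The next notion separates these tasks. A *description* of $f$ is a pair of circuits $G(x,u,y)$ and $C(x,u,x',z)$ such that:

- **(D1)** For each $x$, exactly one vector $u$ has $G(x,u,y)=1$ for all $y$. This vector is denoted by $u(x)$, and its first bit $u_0$ equals $f(x)$.
- **(D2)** If $f(x)=1$ and $x'\le x$, then $f(x')=1$ iff $C(x,u(x),x',z)=1$ for all $z$.

The size of a description is the total size of its circuits. It is plain if both are.

**Proposition 1.**
*(a) A co-nondeterministic circuit $U$ of size $s$ with $m$ quantified variables yields a description of size $O(s)$ with $|y|=|z|=m$ and $C=U(x',z)$. The description is plain if $U$ is.*

*(b) For $n\ge1$ arguments and numbers of at most $\ell$ bits, there are plain ordinary circuits of size $O(n)$ for COUNT, MIN, MAX, EVEN, and ODD, of size $O(n\ell)$ for SUM and AVG, and of size $O(n^2\ell^2)$ for TIMES.*

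*All these circuits are computable in polynomial time.*

Sums can also be kept as threshold gates. After merging repeated literals, a sum compared by $>$ is a single gate, which reads $x_i$ if $w_i>0$ and $\neg x_i$ if $w_i<0$. A sum compared by $\ne$ is a disjunction of two such gates.

### 3.2 Eliminating aggregates

Let $\mathcal A$ be a finite set of aggregates, each with a description. Let $W$ contain the atoms other than $\bot$ that occur as unnegated arguments in $\mathcal A$. Let $W^-$ contain those $p\in W$ for which some aggregate has $l_i=p$ while its circuit $C$ reads $\neg x'_i$. The following rules, with fresh atoms $p^=$, $p^F$, and $sat$, are shared by all of $\mathcal A$:

$$p^=\leftarrow p\qquad p^=\leftarrow{\sim}p\quad(p\in W)\qquad\qquad sat\leftarrow\textstyle\bigwedge_{p\in W}p^= \tag{2}$$

$$p\vee p^F\leftarrow\qquad p^F\leftarrow sat\quad(p\in W^-) \tag{3}$$

As in Alviano et al. (2015), $p^F$ stands for the falsity of $p$ in a subset of the candidate model. Here saturation is triggered by $sat$, which is derived when the subset agrees with the candidate on $W$. This trigger refers to no particular aggregate, so the atoms $p^F$ can be shared.

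For each $A=f[l_1,\dots,l_n]\in\mathcal A$, take separate fresh atoms $aux_A$, $u_j$, $y_j$, $y_j^F$, $z_j$, $z_j^F$, and one atom for each gate. The output gates of $G$ and $C$ are called $ok$ and $c$. Circuit inputs are represented by literals as follows.

| Variable | Unnegated | Negated |
|---|---|---|
| $x_i$, and $x'_i$ if $l_i\notin W$ | ${\sim}{\sim}l_i$ | ${\sim}l_i$ |
| $x'_i$ if $l_i=p\in W$ | $p$ | $p^F$ |
| $u_j$ | ${\sim}{\sim}u_j$ | ${\sim}u_j$ |
| $y_j$, $z_j$ | $y_j$, $z_j$ | $y_j^F$, $z_j^F$ |

Consider a gate $g$ whose inputs are represented by $a_1,\dots,a_k$. An $\wedge$-gate gives the rule $g\leftarrow a_1\wedge\dots\wedge a_k$. An $\vee$-gate gives the rules $g\leftarrow a_i$. A threshold gate gives $g\leftarrow\mathrm{SUM}[w_1:a_1,\dots,w_k:a_k]\ge b$. Let $gates(G)$ and $gates(C)$ collect these rules, and put

$$guess(a,s)=\{a\vee a^F\leftarrow,\quad a\leftarrow s,\quad a^F\leftarrow s\}.$$

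The rules for $A$ are, for all $j$:

$$u_j\leftarrow{\sim}{\sim}u_j \tag{4}$$

$$guess(y_j,ok)\qquad gates(G)\qquad\bot\leftarrow{\sim}ok \tag{5}$$

$$guess(z_j,sat)\qquad gates(C)\qquad aux_A\leftarrow c\wedge{\sim}{\sim}u_0 \tag{6}$$

Rules (4) and (5) determine $u(x)$ for the candidate model. Rules (6) evaluate the aggregate on its subsets.

Let $def(\mathcal A)$ consist of all rules (2)–(6). The rewriting $rew(\Pi,\mathcal A)$ replaces each $A\in\mathcal A$ in $\Pi$ by $aux_A$ and adds $def(\mathcal A)$.

**Example 3.** For $A=\mathrm{EVEN}[p,q]$ in $\Pi_1$, take $C=(x'_1\wedge x'_2)\vee(\neg x'_1\wedge\neg x'_2)$. Then $W=W^-=\{p,q\}$, and (6) consists of

$$g_1\leftarrow p\wedge q\qquad g_2\leftarrow p^F\wedge q^F\qquad c\leftarrow g_1\qquad c\leftarrow g_2\qquad aux_A\leftarrow c\wedge{\sim}{\sim}u_0.$$

For a candidate containing $p$ and $q$, rules (4) and (5) make $u_0$ true. A model of the reduct that omits $p$ also omits $q$. It then contains $p^F$, $q^F$, $g_2$, $c$, $aux_A$, and hence $p$, which is impossible. ∎

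### 3.3 Refined rewriting

A *dependency graph* of $\Pi$ is any directed graph on $At(\Pi)\cup Ag(\Pi)$ with at least the following arcs:

- from each atom in $H(r)$ to each unnegated atom and each aggregate in $B(r)$, for $r\in\Pi$;
- from $A=f[l_1,\dots,l_n]$ to $p$, if $f(v_A(J,I))=0$ and $f(v_A(J\cup\{p\},I))=1$ for some $I$ and $J$ with $J\cup\{p\}\subseteq I$.

Extra arcs are allowed, so the second condition need not be decided. Given a co-nondeterministic circuit, it suffices to draw an arc to $p$ whenever $l_i=p$ and the circuit reads $x_i$ unnegated. For the threshold circuits of Section 3.1, this gives the graph of Alviano et al. (2015).

Fix a dependency graph, and let $rec(\Pi,A)$ be the set of atoms in the strongly connected component of $A$. Let $V=(V_A)_{A\in\mathcal A}$ be a family of sets of atoms. The aggregate $A^V$ arises from $A$ by replacing each unnegated argument $p\notin V_A$ by ${\sim}{\sim}p$. Its function and description do not change. Applying this replacement to all $A\in\mathcal A$ gives $\Pi^V$ and $\mathcal A^V$. The refined rewriting is

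$$rew(\Pi,\mathcal A,V):=rew(\Pi^V,\mathcal A^V).$$

**Example 4.** In the least dependency graph of $\{p\leftarrow\mathrm{EVEN}[p,q],\ q\leftarrow{\sim}{\sim}q\}$, the aggregate shares its component only with $p$. It becomes $\mathrm{EVEN}[p,{\sim}{\sim}q]$, and no disjunctive rule is introduced for $q$. ∎

### 3.4 Properties

The refinement does not affect stable models.

**Proposition 2.** *If $\mathcal A\subseteq Ag(\Pi)$ and $rec(\Pi,A)\subseteq V_A$ for all $A\in\mathcal A$, then $SM(\Pi)=SM(\Pi^V)$.*

Correctness of the remaining step follows from a general criterion. Let $D$ be a program with a set of *hidden* atoms that includes all $aux_A$ and no atom occurring in $\mathcal A$. All other atoms are *visible*. A model $M$ of $D$ is *settled* if no $N\subset M$ with the same visible part satisfies $F(M,D)$. The program $D$ *realizes* $\mathcal A$ if the following hold for all interpretations $J\subseteq I$ of visible atoms:

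- **(R1)** Exactly one settled model, denoted by $ext(I)$, has visible part $I$.
- **(R2)** Consider the sets $N\subseteq ext(I)$ with visible part $J$ that satisfy $F(ext(I),D)$. All of them contain $\{aux_A\mid(J,I)\models A\}$, and at least one contains no other atom $aux_A$.

**Lemma 1.** *Let $D$ realize $\mathcal A$, let $\Pi$ contain no hidden atom, and let $\Pi'$ arise from $\Pi$ by replacing some or all occurrences of each $A\in\mathcal A$ by $aux_A$. Then $ext$ is a bijection from $SM(\Pi)$ to $SM(\Pi'\cup D)$.*

**Lemma 2.** *The program $def(\mathcal A)$, with its fresh atoms hidden, realizes $\mathcal A$.*

These statements give the first main result.

**Theorem 1.** *Let $\Pi$ be a program, let $\mathcal A\subseteq Ag(\Pi)$ be a nonempty set of aggregates with descriptions, and let $rec(\Pi,A)\subseteq V_A$ for all $A\in\mathcal A$. Then*

$$\Pi\equiv_{At(\Pi)}rew(\Pi,\mathcal A,V).$$

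*The added rules are lparse-like, and aggregate-free if the descriptions are plain. Their size is linear in the total size of the descriptions. The added disjunctive rules are binary: there is one for each atom in the set $W^-$ of $\mathcal A^V$, and one for each variable $y_j$ or $z_j$.*

The rewriting is computable in polynomial time from the descriptions and $V$. Its unrefined form is modular, since $rew(\Pi\cup\Pi',\mathcal A)=rew(\Pi,\mathcal A)\cup\Pi'$ whenever no member of $\mathcal A$ occurs in $\Pi'$.

For a single sum and its threshold circuit, Theorem 1 recovers the guarantee of Theorem 1 of Alviano et al. (2015), with disjunction on the same atoms. For $k$ sums compared by $\ne$, with nonzero weights on the same $n$ recursive atoms, it uses $n$ disjunctive rules instead of $kn$. With the plain circuits of Proposition 1, no aggregate remains, although disjunction may then be spent on monotone sums too.

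The next question is whether another translation could be smaller, or cover more aggregates. Fix distinct atoms $p_1,\dots,p_n,h$, where $n\ge1$. Put $X=\{p_1,\dots,p_n\}$, identify subsets of $X$ with bit vectors, and let $r_f$ be the rule $h\leftarrow f[p_1,\dots,p_n]$. A *compilation* of $f$ is an lparse-like program $T$, with arbitrary auxiliary atoms, such that

$$\{r_f\}\cup R\ \equiv_{X\cup\{h\}}\ T\cup R$$

for every set $R$ of facts $q\leftarrow$ and rules $q\leftarrow q'$ over $X\cup\{h\}$.

Every translation into lparse-like programs that is faithful and modular in the above sense provides a compilation. The lower bounds below need only these simple contexts $R$. By Lemma 1, the compilations constructed in this paper work in all contexts that avoid their hidden atoms.

**Lemma 3.** *Let $T$ be a compilation of $f$ and $I\subseteq X$. Then $T$ with the facts $I$ has a unique stable model $M_I$, and $h\in M_I$ iff $f(I)=1$. Suppose that $f(I)=1$, and put $\mathcal N_I=\{N\subseteq M_I\mid N\models F(M_I,T)\}$. For every $J\subseteq I$:*

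1. *$f(J)=0$ iff some $N\in\mathcal N_I$ has $N\cap(X\cup\{h\})=J$;*
2. *some $N\in\mathcal N_I$ has $N\cap X=J$.*

A single reduct of $T$ thus determines $f$ on all subsets of $I$. This leads to a converse of Theorem 1.

**Theorem 2.** *For every $f:\{0,1\}^n\to\{0,1\}$, the following agree up to absolute constant factors:*

1. *the least value of $n+\|T\|$ over compilations $T$ of $f$;*
2. *the least size of a description of $f$;*
3. *provided that $f(1,\dots,1)=1$, the least size of a co-nondeterministic circuit for $f$.*

*The same holds for aggregate-free compilations and plain circuits.*

Recall that coNP/poly consists of the families of functions with plain co-nondeterministic circuits of polynomial size.

**Corollary 1.** *A family of functions with $f_n(1,\dots,1)=1$ has compilations of polynomial size iff it belongs to coNP/poly.*

The hypothesis holds for every monotone function other than the constant 0. Hence non-3-colorability has polynomial compilations, whereas Hamiltonicity has none unless NP ⊆ coNP/poly.

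Descriptions reach further when the hypothesis fails. The NP-complete property of 3-colorability has one of polynomial size: take $G$ for its complement, invert $u_0$, and let $C$ be the constant 1. Condition (D2) holds because subgraphs of 3-colorable graphs are 3-colorable.

The remaining resource is disjunction. Call $J\subseteq X$ a *zero* or a *one* according to the value $f(J)$. A family $P$ of subsets of $X$ is *coherent* if $\bigcap Q$ is a zero whenever $Q\subseteq P$ contains a zero. Let $\chi(f)$ be the least $k\ge1$ such that, for each $I$ with $f(I)=1$, the power set of $I$ is a union of $k$ coherent families.

Let $br(T)$ be the product of $|H(r)|$ over the disjunctive rules of $T$. If there are $d$ of them and all are binary, then $br(T)=2^d$.

**Theorem 3.**
*(a) Every compilation $T$ of $f$ has $br(T)\ge\chi(f)$. Some aggregate-free compilation, possibly of exponential size, has exactly $\lceil\log_2\chi(f)\rceil$ disjunctive rules, all binary.*

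*(b) From an ordinary circuit for $f$, one can compute in polynomial time an aggregate-free compilation with $\lceil\log_2(\binom{n}{\lfloor n/2\rfloor}+1)\rceil$ disjunctive rules, all binary.*

*(c) For $\mathrm{COUNT}[p_1,\dots,p_n]\ne k$ with $0<k<n$, it holds that $\chi=\binom nk+1$. A compilation attaining the optimum in (a) is computable in polynomial time. In particular, the bound in (b) is best possible for every $n\ge2$.*

For instance, a count compared by $\ne1$ needs exactly $\lceil\log_2(n+1)\rceil$ binary disjunctive rules, where the modular rewriting of Alviano et al. (2015) uses $n$. In the worst case, $n-\frac12\log_2n+O(1)$ are needed.

A function is *convex* if no zero lies between two ones. If $f$ is convex and $f(I)=1$, every subset of a zero below $I$ is a zero, so the power set of $I$ is coherent. If a zero $K$ lies between ones $J\subset I$, the family $\{J,K\}$ is not coherent. Hence $\chi(f)=1$ iff $f$ is convex, and exactly the convex functions have disjunction-free compilations.

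Such compilations can be much larger than disjunctive ones. A circuit is *monotone* if it is plain and has no negated inputs.

**Theorem 4.** *If a monotone function $f$ has a compilation $T$, then it has a monotone circuit of size $br(T)\cdot(n+\|T\|)^{O(1)}$. For perfect matching in bipartite graphs with $k+k$ vertices, every disjunction-free compilation has size at least $2^{k^{1/3-o(1)}}$, although aggregate-free compilations of polynomial size exist.*

## 4 Related work

The closest work is that of Alviano et al. (2015), followed up by Alviano (2016) and surveyed by Alviano et al. (2023). The atoms $p^F$, the restriction to components, and the first step in the proof of Proposition 2 come from that paper. Alviano and Faber (2014) compile generalized atoms in disjunctive normal form. Redl (2019) inlines external atoms from complete families of support sets, using saturation separately for each external atom. Both representations are circuits of depth two.

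Saturation is due to Eiter and Gottlob (1995), and Eiter and Polleres (2006) use it to integrate a coNP check with a guessing program. Naming subexpressions by fresh atoms is standard. It underlies the polynomial translation of propositional theories by Cabalar et al. (2005). For a single ordinary circuit, Theorem 1 is a natural combination of these techniques with that of Alviano et al. (2015). The further contributions are the treatment of quantified circuits inside recursion with stable models preserved one-to-one, the sharing of disjunction, and the matching bounds.

Bomanson and Janhunen (2013) and Bomanson et al. (2014) eliminate monotone sums by sorting and merging networks. Their output is superlinear in general but free of disjunction, so it is not superseded by the linear rewriting given here.

The contexts in Lemma 3 adapt those used for strong equivalence by Lifschitz et al. (2001). Lemma 1 is in the spirit of the equivalence criteria with hidden atoms of Eiter et al. (2005). Eiter et al. (2004) characterize by closure under intersection when disjunction can be removed under strong equivalence. Alviano and Faber (2013) identify convexity as the complexity boundary for generalized atoms. Theorem 3 is a quantitative counterpart of these two results. Theorem 4 follows the strategy of Bessiere et al. (2009), who use monotone circuits to bound clausal decompositions of constraint propagators.

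## 5 Conclusion

Faithful and modular rewriting of recursive aggregates extends from sums to all aggregates given by descriptions, with linear overhead. Applied to a smallest description, the rewriting has optimal size up to a constant factor. The least number of binary disjunctive rules is determined by the covering number $\chi$, and perfect matching shows that the two optima can be incompatible. The lower bounds do not address translations that restructure the whole program. The rewritings have not been implemented, and their effect on solver performance remains to be measured.

## Appendix A Proofs

### Proof of Proposition 1

(a) Let $u=(u_0,w)$ with $|w|=m$, compare bit vectors lexicographically, and put

$$G=\big(u_0\wedge w=0\wedge U(x,y)\big)\ \vee\ \big(\neg u_0\wedge\neg U(x,w)\wedge(y\ge w\vee U(x,y))\big).$$

If $f(x)=1$, the second disjunct is always false, and $G$ holds for all $y$ exactly when $u=(1,0)$. If $f(x)=0$, every $u$ with $u_0=1$ fails for some $y$. A vector $(0,w)$ then succeeds exactly when $w$ is the least vector with $U(x,w)=0$. This proves (D1). Condition (D2) is immediate for $C=U(x',z)$, and the size is $O(s)$.

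(b) For SUM, let $x_i$ select $w_i$ or 0 in two's complement, and pad with zeros so that $n$ is a power of two. Add the numbers in a balanced tree. Level $j$ has $n/2^j$ adders of size $O(\ell+j)$, which totals $O(n\ell)$. The final comparison costs $O(\ell+\log n)$.

COUNT is the case of unit weights, where $b$ may be assumed to lie in $[-1,n+1]$. AVG is the conjunction of $\bigvee_ix_i$ and $\sum_i(w_i-b)x_i\odot0$. A comparison of MIN with $b$ depends only on $\bigvee_{w_i<b}x_i$ and $\bigvee_{w_i=b}x_i$, and MAX is symmetric. Parity takes $n-1$ exclusive-or operations. TIMES takes $n$ schoolbook multiplications of an $O(n\ell)$-bit number by an $\ell$-bit number. ∎

### Proof of Proposition 2

The two programs have the same models, and their stable models are subsets of $At(\Pi)$. Fix a model $I\subseteq At(\Pi)$. Observe that

$$v_{A^V}(J,I)=v_A(J\cup(I\setminus V_A),I).$$

Let the vertex $A$ also stand for $A^V$. The aggregates of both programs then have the following property:

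(∗) If there is no arc from the aggregate to $p\in I$, adding $p$ to $J$ never changes the value $f(v(J,I))$ from 0 to 1.

*Step 1.* Let $\Gamma\in\{\Pi,\Pi^V\}$, and let $J\subset I$ satisfy $F(I,\Gamma)$. Choose a component $S$ that meets $I\setminus J$ and reaches no other such component. Put $K=I\setminus(S\setminus J)$. Then $J\subseteq K\subset I$ and $I\setminus K\subseteq S$, and no atom of $K\setminus J$ is reachable from $S$.

Suppose that $r\in\Gamma$ has $(K,I)\models B(r)$ and $H(r)\cap K=\emptyset$. Since $I$ is a model, $H(r)$ meets $S$. The unnegated body atoms of $r$ are thus reachable from $S$, so they lie in $J$. The aggregates of $r$ have no arcs into $K\setminus J$, so $(J,I)$ satisfies them by (∗). Hence $(J,I)\models B(r)$ while $H(r)\cap J=\emptyset$, a contradiction. Therefore $K\models F(I,\Gamma)$.

*Step 2.* By Step 1, it suffices to show that the two reducts agree on every $K\subset I$ for which $I\setminus K$ lies in one component $S$. Only rules with $I\models B(r)$ and $H(r)\cap K=\emptyset$ can be violated, and these have a head atom in $S$. Let $A\in\mathcal A$ occur in such a rule.

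If $A\in S$, then $I\setminus K\subseteq V_A$, so $v_{A^V}(K,I)=v_A(K,I)$. If $A\notin S$, there is no arc from $A$ into $S$, because there is one from $S$ to $A$. Since $I\models A$, property (∗) then shows that $(K,I)$ satisfies both $A$ and $A^V$. In either case the two aggregates agree. ∎

### Proof of Lemma 1

The heads of $\Pi'$ are visible. So if $M$ is a model of $\Pi'$, every $N\subseteq M$ with the same visible part satisfies $F(M,\Pi')$. Every stable model of $\Pi'\cup D$ is therefore settled, and equals $ext(I)$ for its visible part $I$.

Fix $I$, put $M=ext(I)$, and let $J\subseteq I$. Then $J\models F(I,\Pi)$ iff some $N\subseteq M$ with visible part $J$ satisfies $F(M,\Pi'\cup D)$. To see this, note that heads and unreplaced body members have the same value under $(J,I)$ and $(N,M)$. The first half of (R2) then gives the "if" direction. The set provided by its second half gives the "only if" direction.

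Since $M$ is settled, the only possible $N$ for $J=I$ is $M$. Hence $I$ is a model of $\Pi$ iff $M$ is a model of $\Pi'\cup D$. Likewise, some $J\subset I$ satisfies $F(I,\Pi)$ iff some $N\subset M$ satisfies $F(M,\Pi'\cup D)$. ∎

### Proof of Lemma 2

Fix $I$. For each aggregate $A$, write $x=v_A(I,I)$.

*(R1).* Divide the hidden atoms into blocks according to the rules in whose heads they occur. For each aggregate, there is one block for (4) and one for (5). A last block belongs to (2), (3), and all rules (6). The rules of a block mention atoms of other blocks only under $\sim$. Hence a set $M$ with visible part $I$ is settled iff, in each block, its atoms form a minimal set that, together with $I$, satisfies the reduct of that block's rules.

For (4), this holds for every choice of $u$.

For (5), let $Y$ be a set of atoms $y_j,y_j^F$. Let $cl(Y)$ be its closure under the gate rules of $G$, with $x$ and $u$ fixed. This closure is monotone in $Y$. If $Y$ represents an assignment $y$, then $ok\in cl(Y)$ iff $G(x,u,y)=1$. A model $M$ must contain $ok$, and thus $cl(Y_{\rm all})$, where $Y_{\rm all}$ contains all $y_j$ and $y_j^F$. There are two cases.

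- Some $y$ has $G(x,u,y)=0$. The corresponding set $cl(Y)$ satisfies the reduct of (5) and omits $ok$, so $M$ is not settled.
- All $y$ have $G(x,u,y)=1$. Any set satisfying the reduct of (5) contains the representation of an assignment, hence $ok$, and hence $cl(Y_{\rm all})$. This closure satisfies (5), so it is the unique admissible content of the block.

By (D1), exactly $u=u(x)$ is admitted.

In the last block, $I$ forces all $p^=$, then $sat$, and then all $p^F$, $z_j$, and $z_j^F$. This satisfies the disjunctive rules. Closing under the remaining rules gives a unique least set, which contains $aux_A$ only if $u_0=1$. This proves (R1). Put $M=ext(I)$.

*(R2), first half.* Write $x'=v_A(J,I)$, and suppose that $(J,I)\models A$. Then $u_0=1$, and by (D2), $C(x,u,x',z)=1$ for all $z$. Let $N$ be as in (R2), and set $z_j=1$ iff $z_j\in N$. By the disjunctive rules in (3) and (6), each circuit input that is true under $(x,u,x',z)$ is represented by a literal that $(N,M)$ satisfies. By induction along the circuit, $N$ contains all true gates. So it contains $c$ and $aux_A$.

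*(R2), second half.* If $J\cap W=I\cap W$, take $N=M\setminus(I\setminus J)$. The removed atoms occur in $def(\mathcal A)$ only under $\sim$, so $N$ satisfies the reduct. Moreover, $x'=x$ for each aggregate, so $aux_A\in N$ implies $(J,I)\models A$.

Otherwise choose an assignment $z$ for each aggregate. If $f(x)=1$ and $f(x')=0$, choose it with $C(x,u,x',z)=0$, which (D2) permits. Let $N$ consist of:

- $J$ and the atoms of $M$ in the blocks of (4) and (5);
- $p^=$ for $p\in W\setminus(I\setminus J)$, and $p^F$ for $p\in W^-\setminus J$;
- for each aggregate, the atoms representing $z$ and the gates of $C$ that are true under $(x,u,x',z)$;
- $aux_A$ whenever $c$ is true and $u_0=1$.

True circuit inputs are represented by literals true in $M$, and $M$ is a model, so $N\subseteq M$. Some $p^=$ is missing from $N$, so $sat$ is not required. An input read by $C$ is true exactly when $(N,M)$ satisfies its representation, so the gate rules hold. The remaining rules hold by construction. Finally, the choice of $z$ ensures that $aux_A\in N$ only if $f(x)=f(x')=1$. ∎

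### Proof of Theorem 1

Proposition 2 gives $SM(\Pi)=SM(\Pi^V)$. By Lemmas 1 and 2, $ext$ maps this set bijectively onto $SM(rew(\Pi^V,\mathcal A^V))$, and it preserves visible atoms. Each variable, gate, and wire contributes a constant number of atom occurrences to (2)–(6), and numbers are copied unchanged. Sums arise only from threshold gates. Disjunction occurs only in (3) and in $guess$. ∎

### Proof of Lemma 3

Call $X\cup\{h\}$ visible, and identify sets of atoms with sets of facts. The program $\{r_f\}\cup I$ has exactly one stable model. It is $I\cup\{h\}$ if $f(I)=1$, and $I$ otherwise. This gives the first claim.

Let $f(I)=1$ and $M=M_I$. Stability of $M$ means:

(†) $M$ is the only member of $\mathcal N_I$ that contains $I$.

This settles both items for $J=I$, so assume $J\subset I$.

*Item 1.* Let $R=J\cup\{p\leftarrow h,\ h\leftarrow p\mid p\in I\setminus J\}$. The subsets of $I\cup\{h\}$ that satisfy $R$ are $J$ and $I\cup\{h\}$. Consequently:

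- $I\cup\{h\}\in SM(\{r_f\}\cup R)$ iff $f(J)=1$;
- by (†), $M\in SM(T\cup R)$ iff no member of $\mathcal N_I$ has visible part $J$.

It remains to show that the two membership statements are equivalent. The second implies the first because $T$ is a compilation.

Conversely, the first implies that $T\cup R$ has a stable model $M'$ with visible part $I\cup\{h\}$. Adding true facts preserves stability, and the facts $I\cup\{h\}$ make $R$ redundant. So both $M$ and $M'$ are stable models of $T\cup I\cup\{h\}$. This program has only one stable model, since $\{r_f\}\cup I\cup\{h\}$ has only one. Hence $M'=M$.

*Item 2.* Let $R'=J\cup\{h\}\cup\{p\leftarrow q\mid p,q\in I\setminus J\}$. The set $I\cup\{h\}$ is not stable for $\{r_f\}\cup R'$, because $J\cup\{h\}$ satisfies the reduct. So the model $M$ of $T\cup R'$ is not stable either, and some $N\in\mathcal N_I$ with $N\ne M$ satisfies $R'$. Then $N\cap X$ is $J$ or $I$, and (†) excludes $I$. ∎

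### Proof of Theorem 2 and Corollary 1

By Lemmas 1 and 2, a description of size $s$ gives a compilation of size $O(s)$. Moreover, $s\ge n$, since variables are counted.

Conversely, let $T$ be a compilation. Encode subsets of $At(T)\cup X\cup\{h\}$ by bit vectors, with the bit of $h$ first. Let $E(N,M)$ express that $N\subseteq M$ and $N\models F(M,T)$. A circuit for $E$ checks each rule, reading unnegated atoms from $N$ and negated literals from $M$. It has size $O(n+\|T\|)$ and needs threshold gates only for the sums of $T$. Define

$$G(I,M,N):=\ I\subseteq M\ \wedge\ E(M,M)\ \wedge\ \neg\big(I\subseteq N\wedge N\ne M\wedge E(N,M)\big),$$

$$C(I,M,J,N):=\ \neg\big(E(N,M)\ \wedge\ N\cap(X\cup\{h\})=J\big).$$

The circuit $G$ holds for all $N$ iff $M$ is a stable model of $T$ with the facts $I$. The first claim of Lemma 3 therefore gives (D1), and its item 1 gives (D2). So the first two quantities agree up to constant factors.

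If $f(X)=1$, then $C(X,M_X,J,N)$ is a co-nondeterministic circuit for $f$, with input $J$ and quantified variables $N$. Proposition 1(a) gives the opposite bound. All these constructions match plain circuits with aggregate-free programs.

For the corollary, threshold gates can be replaced by plain circuits at polynomial cost, by Proposition 1(b). ∎

### Proof of Theorem 3

*Lower bound in (a).* Let $f(I)=1$ and $M=M_I$. A *selection* $\sigma$ assigns an atom $\sigma(r)\in H(r)\cap M$ to each $r\in T$ with $M\models B(r)$. There are at most $br(T)$ selections. Put

$$\mathcal N_\sigma=\{N\subseteq M\mid\sigma(r)\in N\text{ whenever }(N,M)\models B(r)\}.$$

Then $\mathcal N_I=\bigcup_\sigma\mathcal N_\sigma$. Each $\mathcal N_\sigma$ contains $M$. It is closed under intersection because bodies are monotone in $N$.

By Lemma 3, choose for each $J\subseteq I$ a set $N_J\in\mathcal N_I$ with $N_J\cap X=J$, and with $h\notin N_J$ if $J$ is a zero. The families $P_\sigma=\{J\mid N_J\in\mathcal N_\sigma\}$ cover the power set of $I$.

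Let $Q\subseteq P_\sigma$ contain a zero. Then $\bigcap_{J\in Q}N_J$ belongs to $\mathcal N_I$, omits $h$, and meets $X$ in $\bigcap Q$. By Lemma 3, $\bigcap Q$ is a zero. So each $P_\sigma$ is coherent, and $\chi(f)\le br(T)$.

*Upper bound in (a).* Suppose that, for each $I$ with $f(I)=1$, the power set of $I$ is the union of coherent families $P_{I,z}$ indexed by $z\in\{0,1\}^d$. Empty families are allowed, so this is possible for $d=\lceil\log_2\chi(f)\rceil$. For $K\subseteq X$, write $Q_K=\{L\in P_{I,z}\mid K\subseteq L\}$. Define Boolean functions of $(I,z)$ as follows:

- $e_K=1$ iff $f(I)=1$ and $Q_K$ contains no zero;
- $e_{K,q}=1$ iff $f(I)=1$, $Q_K$ contains a zero, and $q\in\bigcap Q_K$;
- $t=f(I)$.

Take plain circuits for these functions, and represent their inputs $x=I$ and $z$ as in Section 3.2. Let $D$ consist of their gate rules, rules (2) with $W=X$, the rules $guess(z_j,sat)$, and, for all $K\subseteq X$ and $q\in X$,

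$$aux\leftarrow\textstyle\bigwedge K\wedge e_K\wedge t\qquad\qquad q\leftarrow\bigwedge K\wedge e_{K,q}\wedge{\sim}{\sim}q. \tag{7}$$

This program has $d$ disjunctive rules, all binary. If it realizes $f[p_1,\dots,p_n]$, then $D\cup\{h\leftarrow aux\}$ is a compilation by Lemma 1.

For (R1), fix the visible part $I$. The second rules in (7) hold automatically, because of ${\sim}{\sim}q$. All $p^=$, $sat$, and all $z_j,z_j^F$ are forced. No hidden atom occurs under $\sim$, so closing under the other rules gives the unique settled model $M$. Because of $t$, it contains $aux$ only if $f(I)=1$.

For the first half of (R2), let $f(I)=f(J)=1$, and let $N$ be as in (R2). Read $z$ from $N$ as in Lemma 2. Then $N$ contains every gate that is true under $(I,z)$. Suppose that $aux\notin N$. By the first rule in (7), $Q_J$ contains a zero, so $\bigcap Q_J$ is a zero by coherence. By definition, $J\subseteq\bigcap Q_J\subseteq I$. The second rules in (7) give $\bigcap Q_J\subseteq J$. So $J$ is a zero, a contradiction.

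For the second half, take $N=M$ if $J=I$. Otherwise choose $z$ with $J\in P_{I,z}$, or any $z$ if $f(I)=0$. Let $N$ consist of $J$, the atoms $p^=$ with $p\notin I\setminus J$, the atoms representing $z$, the true gates, and $aux$ if $f(I)=f(J)=1$. As in Lemma 2, $N\subseteq M$. For the atom $aux$, this follows from the first half applied to $M$.

If $(N,M)$ satisfies the body of a rule (7), then $f(I)=1$ and $J\in Q_K$. For the first rule, $J$ is then a one, so $aux\in N$. For the second, $q\in\bigcap Q_K\subseteq J$. The other rules hold as in Lemma 2. This proves (a).

*A smaller program for chains.* Suppose that each $P_{I,z}$ is either a family of ones or a chain of zeros. Such families are coherent. In this case, the rules (7) with $|K|\le1$ suffice, together with their circuits.

Only the first half of (R2) needs a new argument. If $aux\notin N$, then $Q_K$ contains a zero for every $K\subseteq J$ with $|K|\le1$, including $K=\emptyset$. So $P_{I,z}$ is a chain of zeros. By (7), the least member $L_K$ of $Q_K$ satisfies $K\subseteq L_K\subseteq J$. The largest of the sets $L_K$ therefore equals $J$, which contradicts $f(J)=1$.

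*(b).* Greene and Kleitman (1976) partition the subsets of an $n$-set into chains, each containing exactly one set of size $\lfloor n/2\rfloor$. Their bracket-matching rule computes the chain through a given set in polynomial time.

Put $d=\lceil\log_2(\binom n{\lfloor n/2\rfloor}+1)\rceil$ and read $z$ as a number. For $z<\binom n{\lfloor n/2\rfloor}$, take the set of size $\lfloor n/2\rfloor$ with lexicographic rank $z$. Let $P_{I,z}$ contain the zeros on its chain that are subsets of $I$. For the remaining values of $z$, of which there is at least one, let $P_{I,z}$ contain all ones that are subsets of $I$.

Only $O(n^2)$ functions $e_K,e_{K,q}$ are needed. For the first kind of index, they are computed by listing at most $n+1$ sets and evaluating $f$. For the second kind, $e_K=f(I)$ and $e_{K,q}=0$. So they are computable in polynomial time from the circuit for $f$, and plain circuits for them can be constructed in polynomial time.

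*(c).* Here $f(X)=1$. Among $\emptyset$ and the sets of size $k$, any two include a zero and have an intersection of size less than $k$, which is a one. No two of them lie in a common coherent family, so $\chi\ge\binom nk+1$.

Conversely, for $z<\binom nk$, let $P_{I,z}$ contain the $k$-set of rank $z$ if that set is a subset of $I$, and let it be empty otherwise. One further family contains the ones below $I$. This gives $\chi=\binom nk+1$, and the polynomial construction applies as in (b). ∎

### Proof of Theorem 4

The constant 0 is trivial, so let $f(X)=1$ and $M=M_X$. By Lemma 3 and monotonicity of $f$, it holds that $f(J)=1$ iff every $N\in\mathcal N_X$ with $J\subseteq N$ contains $h$. In the notation of the preceding proof, this means that for each selection $\sigma$, the least member of $\mathcal N_\sigma$ containing $J$ contains $h$.

That member is obtained from $J$ in $|M|$ rounds, each adding $\sigma(r)$ for all rules whose bodies are satisfied. Negated literals are constants, since $M$ is fixed. Each round is therefore a circuit of size $O(n+\|T\|)$ without negated inputs.

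Beimel and Weinreb (2006) show that every threshold function with non-negative weights has a monotone circuit of size polynomial in its number of inputs. Replacing the threshold gates and taking the conjunction over at most $br(T)$ selections proves the first claim.

By Theorem 1 of Cavalar et al. (2025), bipartite perfect matching on $k+k$ vertices requires monotone circuits of size $2^{k^{1/3-o(1)}}$. With $br(T)=1$, this gives the stated lower bound. Perfect matching is decidable in polynomial time, so it has plain ordinary circuits of polynomial size. Proposition 1 and Theorem 1 turn these into aggregate-free compilations of polynomial size. ∎
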